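\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ppad}{\textrm{PPAD}}
\newcommand{\fp}{\textrm{FP}}
\newcommand{\ins}[3]{\textsf{if }#1\textsf{ then add }#2\textsf{ to }#3}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Decomposition of Games with Private Information:\\ One Bit Suffices for PPAD-completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-player games assembled from simultaneous-move stages of bounded size and public coin tosses can be solved in polynomial time by backwards induction. It is shown that finding an exact Nash equilibrium of such a game, given as a tree, becomes $\ppad$-complete as soon as one player privately knows a single bit. For binary, non-simultaneous moves and public coin tosses, $\ppad$-completeness is shown in two cases: if each player has one of three types, and if each player is secretly replaced, with any fixed rational probability $\varepsilon\in(0,1)$, by one who moves at random.
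\end{abstract}

\section{Introduction}
A finite Blackwell game \cite{blackwell} is played on a tree by two players, Row and Column. At each stage they simultaneously choose a row and a column. Both choices are announced, and together they determine the subgame played next. We also allow public coin tosses. Private information enters through \emph{types}: before play begins each player learns her own type, and the payoffs may depend on both types. In a Nash equilibrium, no type of either player gains from changing its behaviour.

A single stage is a bimatrix game, so finding a Nash equilibrium is $\ppad$-complete in general \cite{dgp,cdt}. If the stages are small and there is no private information, the subgames can be solved separately and their equilibria combined. This is the basis of the algorithm of Jiang and Pauly \cite{jp}, which recovers a tree of \emph{sums} and \emph{products} from a bimatrix game, and is fixed-parameter tractable in the size of the largest remaining component. They name poker as a source of such structure, with bets giving rise to sums and cards to products.

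A card seen by only one player does not give a product, however. The natural hope is that decomposition still works in its presence, at a cost depending on the number of types. For zero-sum games, linear programming applies \cite{kmvs}, and so does decomposition along the public history \cite{burch}. For general-sum games, even optimal correlated equilibria of several kinds can be found in polynomial time when the private information is bounded \cite{zhang}. The hardness results for Nash equilibria that we know of use either many moves at a stage \cite{cdt} or many types \cite{rubinstein}.

We show that this hope fails at the first opportunity. Finding an exact Nash equilibrium of a given tree is $\ppad$-complete for stages of bounded size, two types of Row and one type of Column (Theorem \ref{thm:bit}). Simultaneous moves are not essential if both players have a secret. Take a game of perfect information with binary moves and coin tosses, and let each player be, with an arbitrarily small probability, a \emph{naive} type moving at random, as in the theory of reputation \cite{kw,mr}. Then the problem is again $\ppad$-complete (Theorem \ref{thm:naive}). The same follows for three ordinary types per player (Theorem \ref{thm:three}).

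The closest earlier results concern games with many players on tree-like networks \cite{egg,dfs}. In particular, Deligkas, Fearnley and Savani \cite{dfs}, building on Mehta \cite{mehta}, evaluate a planar Brouwer function by passing a constant number of real registers along a path. With one private bit, a subgame has just one real input, namely Column's belief. We get around this by writing the Brouwer function with additions and functions of one variable only, an idea taken from Kolmogorov's superposition theorem \cite{kolmogorov}. We also use the sampling technique of \cite{dgp}, and our stages owe their design to imitation games \cite{mt}. The two-register programs of Section \ref{sec:seq} are in the spirit of Moore \cite{moore}.

\section{Products, Stages and Types}
Without private information, all that matters about a solved subgame is a pair of payoffs. With it, the payoffs depend on how likely each type is to enter the subgame. We first fix notation for this dependence.

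\subsection{Games}
The players have finite sets of types, drawn independently according to positive rational priors.

\begin{definition}
A \emph{game} is one of the following.
\begin{enumerate}
\item A \emph{leaf} $(A,B)$. If the types are $\theta$ and $\tau$, Row receives $A^{\theta\tau}\in\mathbb Q$ and Column receives $B^{\theta\tau}\in\mathbb Q$.
\item A \emph{product} $G\times G'$ of games. A fair public coin selects a factor, which is played for doubled stakes.
\item A \emph{stage}, i.e.~a matrix $(G_{ij})$ of games. Row picks $i$, Column simultaneously picks $j$, both choices are announced, and $G_{ij}$ is played.
\end{enumerate}
A $2\times1$ stage is a \emph{Row choice}, and a $1\times2$ stage is a \emph{Column choice}. A game with no other stages is \emph{sequential}.
\end{definition}

Games are given as explicit trees, with payoffs in binary, and equilibria as behaviour strategies. We write $\|G\|$ for the sum of the absolute values of all payoffs written at the leaves of $G$.

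With one type per player, our product has the product of \cite{jp} as its normal form. The sum of \cite{jp} is a $2\times2$ stage with leaves $(K,-K)$ off the diagonal. In this case backwards induction takes polynomial time for stages of bounded size. (The payoffs of an extreme equilibrium of a stage are quotients of determinants, so their length is at most the total length of the entries plus a constant.)

\subsection{Masses and values}
Fix behaviour strategies. The \emph{mass} $x^\theta$ of Row's type $\theta$ at a subgame is its prior, multiplied by the probabilities of its own moves on the way there. Column's masses $y^\tau$ are defined likewise. Thus both factors of a product inherit its masses, whereas a stage divides $x^\theta$ among the rows and $y^\tau$ among the columns.

The \emph{values} of a leaf are $P^\theta=\sum_\tau A^{\theta\tau}y^\tau$ and $Q^\tau=\sum_\theta B^{\theta\tau}x^\theta$. The values of a product are the sums of those of its factors. In a stage, row $i$ has value $\sum_jP^\theta(G_{ij})$ for type $\theta$, and column $j$ has value $\sum_iQ^\tau(G_{ij})$ for type $\tau$. The values $P^\theta$ and $Q^\tau$ of the stage are the respective maxima. The following is the usual optimality condition of the sequence form \cite{kmvs}.

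\begin{lemma}\label{lem:local}
A type plays a best response if and only if, at every stage, it puts positive mass only on moves of maximal value.
\end{lemma}
\begin{proof}
By induction on the tree, $P^\theta$ at the root is the best payoff available to type $\theta$. Its actual payoff, weighted by its prior, is the sum of $x^\theta P^\theta$ over the leaves. The difference between $x^\theta P^\theta$ at the root and this sum telescopes to the sum, over all stages and rows, of the mass of the row times its shortfall from the maximal value. All these terms are non-negative. The argument for Column is symmetric.
\end{proof}

A \emph{local equilibrium} of $G$ consists of arbitrary non-negative masses at the root of $G$, divided at the stages so that the condition of Lemma \ref{lem:local} holds. A Nash equilibrium induces a local equilibrium of every subgame, including those that are never reached. Local equilibria are preserved if all masses, or all payoffs, of one player are multiplied by a positive number.

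\subsection{Results}
\begin{theorem}\label{thm:bit}
Finding an exact Nash equilibrium is $\ppad$-complete for games in which Row has two equally likely types and Column has one type. This holds even if the root is a $12\times67$ stage and every other stage has at most $2$ rows and $7$ columns.
\end{theorem}

Hence, unless $\ppad=\fp$, no algorithm runs in time $S^{f(\lambda,k)}$ for input length $S$, stage size $\lambda$ and $k$ types, whatever the function $f$.

\begin{definition}
Let $G$ be a game with one type per player, and let $0<\varepsilon<1$. In $G_\varepsilon$ each player is, independently and secretly, \emph{naive} with probability $\varepsilon$ and \emph{rational} otherwise. A naive player chooses uniformly at random at each stage. The payoffs are those of $G$, and only the rational types are required to play best responses.
\end{definition}

Equivalently, $G_\varepsilon$ is the perturbed game of Selten \cite{selten} for the normal form of $G$, with uniform trembles of total weight $\varepsilon$.

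\begin{theorem}\label{thm:naive}
For every rational $\varepsilon\in(0,1)$ it is $\ppad$-complete to find an exact Nash equilibrium of $G_\varepsilon$, given a sequential game $G$ with one type per player.
\end{theorem}

\begin{theorem}\label{thm:three}
Finding an exact Nash equilibrium is $\ppad$-complete for sequential games in which each player has three equally likely types.
\end{theorem}

All these games are two-player extensive-form games with perfect recall, the moves of naive players being chance moves. For such games, finding an exact Nash equilibrium is in $\ppad$; see e.g.~\cite[Theorem 1]{hl}, which covers even quasi-proper equilibria. So only hardness has to be proved.

\section{Examples}
Two small games illustrate why a private bit is useful for computation. Let Row have types $0$ and $1$, both of positive mass, and let Column have a single type of positive mass. Column's belief is described by the ratio $u=x^1/x^0$.

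First, let Column choose between a payoff of $0$ and a bet that pays her $1$ against type $1$ and $-1$ against type $0$. Then $Q/x^0=\max(0,u-1)$. So a subgame can report a non-linear function of the belief to the stage above it.

Next, consider a $2\times3$ stage of leaves with the following payoffs for types $0$ and $1$:
\[
A^0=\begin{pmatrix}0&0&0\\1&-1&0\end{pmatrix}\quad
A^1=\begin{pmatrix}0&0&0\\1&0&-1\end{pmatrix}\quad
B^0=\begin{pmatrix}0&-1&0\\0&3&0\end{pmatrix}\quad
B^1=\begin{pmatrix}0&0&-1\\0&0&1\end{pmatrix}
\]
If $z^0,z^1$ are the masses of the lower row, the columns have values $0$, $4z^0-x^0$ and $2z^1-x^1$. The first column must be played. Otherwise any played column would drive the corresponding type out of the lower row, and would then have negative value. The other two columns must be played as well. An unplayed one would draw all of the corresponding type into the lower row, and would then have positive value. So all three values are $0$, and $z^1/z^0=2u$. Thus a stage can compute a new belief and hand it to the subgames below it.

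\section{Colourings and circuits}
Both reductions start from the same problem. Let $N=2^n$. A \emph{colouring} is a map $\chi:\{0,\dots,N-1\}^2\to\{1,2,3\}$, given by a Boolean circuit, with $\chi(0,j)=1$ for all $j$, with $\chi(i,0)=2$ for $i>0$, and with colour $3$ on the rest of the boundary.

\begin{theorem}[Chen and Deng \cite{cd}; see {\cite[Definition 3.2]{dfs}} for this form]\label{thm:cd}
Given a colouring, it is $\ppad$-hard to find a unit square whose corners carry all three colours.
\end{theorem}

For $(s,t)\in[0,N-1]^2$ and $q=1,\dots,9$, the $q$-th \emph{sample} is $(s+q/10,t+q/10)$. Its colour $\chi_q$ is that of the grid point obtained by rounding down. All nine grid points are corners of one unit square. A sample is \emph{good} if both coordinates have distance at least $1/30$ from the integers. In each coordinate this fails for at most one $q$, so at least seven samples are good. Below, $[\,\cdot\,]$ denotes the truth value of a statement.

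\begin{lemma}\label{lem:sample}
For $c=1,2$ let $F_c=\sum_{q=1}^9d_{qc}$, where $d_{qc}\in[-1,1]$, and $d_{qc}=[\chi_q=c]-[\chi_q=3]$ for good samples. Suppose that
\[
F_1\ge1\Rightarrow s=N-1,\quad F_1\le-1\Rightarrow s=0,\quad
F_2\ge1\Rightarrow t=N-1,\quad F_2\le-1\Rightarrow t=0.
\]
Then all three colours occur among the samples.
\end{lemma}
\begin{proof}
Let $n_c$ count the good samples of colour $c$. Then $|F_c-(n_c-n_3)|\le2$. If $n_1-n_3\ge3$, colour $1$ occurs on the right side of the grid. If $n_3-n_1\ge3$, colour $3$ occurs on the left side. Both are impossible, so $|n_1-n_3|\le2$. Likewise $|n_2-n_3|\le2$, as colour $2$ is absent from the top and colour $3$ from the bottom. If one of the three counts were $0$, their sum would be at most $6$.
\end{proof}

A circuit can be evaluated inside a single number, reading only its leading digit.

\begin{lemma}\label{lem:circuit}
Given a Boolean circuit $C$ with $2n$ inputs and one output, one can compute in polynomial time a number $L>2n$ and integers $a_{g,d}$, for $1\le g<L$ and $d\in\{0,1,2\}$, with the following properties. Put $w_g=3^{L-g}$. Then $a_{g,d}\ge-dw_g$. If we start from $z=\sum_{g\le2n}b_gw_g$ with $b\in\{0,1\}^{2n}$, and perform the steps
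\[z\leftarrow z+a_{g,\lfloor z/w_g\rfloor}\qquad(g=1,\dots,L-1),\]
then $0\le z<3w_g$ before step $g$, and $z=C(b)$ at the end.
\end{lemma}
\begin{proof}
Write $C$ with binary NAND gates. Number the inputs, and then the gates in topological order, by $1,\dots,L-1$. Add a node $L$ with one wire from the output. We maintain that before step $g$ we have $z=\sum_{h\ge g}d_hw_h$. Here $d_h=b_h$ if $h$ is an input, and otherwise $d_h$ counts the wires into $h$ from true nodes numbered below $g$. As $d_h\le2$, we get $\lfloor z/w_g\rfloor=d_g$, and this digit determines the truth value of $g$. So let $a_{g,d}$ be $-dw_g$, increased by $w_h$ for each wire from $g$ to $h$ if the digit $d$ makes $g$ true.
\end{proof}

\section{The reduction for one private bit}
In this section Row has types $0$ and $1$. Column has a single type, with mass $y$ and value $Q$. A column is \emph{played} if it has positive mass.

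\begin{definition}\label{def:compute}
Let $f:\mathbb R\to[0,\infty)$ and $0<e<1$. A game \emph{$e$-computes} $f$ if
\begin{enumerate}
\item[(i)] $Q\ge0$ for all masses, whether in equilibrium or not, and
\item[(ii)] in every local equilibrium with $y>0$, $x^0>0$ and $u=x^1/x^0\in[e,8-e]$, we have $P^0=P^1=0$ and $|Q/x^0-f(u)|\le e$.
\end{enumerate}
\end{definition}

In a subgame with $y=0$, all of Row's values vanish and he may behave arbitrarily. Condition (i) limits the threats he can make there.

\subsection{Solving equations with a stage}
The next lemma extends the second example. It forces the beliefs in the rows of a stage to solve a system of equations whose terms are computed by subgames.

\begin{lemma}\label{lem:stage}
Let $1\le k\le11$, let $\Lambda$ be a positive integer, let $0<e<1$, and put $\delta=1/\lceil1000\Lambda/e\rceil$. For $0\le i,j\le k$ let $G_{ij}$ $\delta$-compute a function $f_{ij}$ which on $[0,8]$ is $\Lambda$-Lipschitz and bounded by $\Lambda$. Suppose that $\sum_if_{ij}(u_i)\le1/3$ for all $j\ge1$ and $u_0,\dots,u_k\in[0,8]$.

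Then there is a stage $G$ with rows $0,\dots,k$ and $6k+1$ columns that satisfies (i) and has the following property. In every local equilibrium with $y>0$, $x^0>0$ and $u_0:=x^1/x^0\in[e,8-e]$, we have $P^0=P^1=0$, the ratios $u_1,\dots,u_k$ of the masses in rows $1,\dots,k$ are defined and lie in $[0,8]$, and
\[
\Big|Q/x^0-\sum_{i=0}^kf_{i0}(u_i)\Big|\le e,\qquad
\Big|u_j-2+\sum_{i=0}^kf_{ij}(u_i)\Big|\le e\quad(1\le j\le k).
\]
The stage is built in polynomial time from $O(1)$ integer leaves and one copy of each $G_{ij}$, with Column's payoffs multiplied by positive integers. Moreover $\|G\|\le(2\Lambda/e)^{O(1)}(1+\sum\|G_{ij}\|)$.
\end{lemma}

\begin{proof}
Let $x_i^\theta$ be the mass of type $\theta$ in row $i$. By forming the product of each cell with a leaf, we can add any linear function of the $x_i^\theta$ to the value of a column. We normalize $x^0=\sum_ix_i^0$ to $1$, so constants below stand for multiples of $x^0$.

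A \emph{pair} is $a=(j,\theta)$ with $1\le j\le k$ and $\theta\in\{0,1\}$, and we put $v_a=x_j^\theta/\delta$. A payoff \emph{to $a$} is a payoff to type $\theta$ in row $j$. Placing suitably scaled copies of $G_{0j},\dots,G_{kj}$ in rows $0,\dots,k$ of a column contributes any desired positive multiple of
\[S_j=Q(G_{0j})+\delta^{-1}\sum_{i\ge1}Q(G_{ij})\]
to its value. By (i) we always have $S_j\ge0$. The columns are as follows.
\[
\begin{array}{l|l|l}
\text{column}&\text{value for Column}&\text{Row's payoff at the new leaves}\\\hline
\mathrm{out}&S_0&+1\text{ to every pair}\\
\mathrm{ctrl}_a,\ a=(j,0)&M(v_a-1)&-1\text{ to }a\\
\mathrm{ctrl}_a,\ a=(j,1)&M(v_a-2+S_j)&-1\text{ to }a\\
\mathrm{low}_a&H(1/2-v_a)&+1\text{ to }a\\
\mathrm{high}_a&H(v_a-5/2)&-1\text{ to }a
\end{array}
\]
All other payoffs of Row at the new leaves are $0$. Here $W=72\Lambda$ and $M=W/\delta$. Further, $H=10R$, where the positive integer $R$ bounds the values of the columns out and ctrl in absolute value, for all masses with $x^0=1$ and $x^1\le8$. For $R$ we take eight times the sum of the absolute payoffs in these columns, rounded up. The size bound follows, and $Q\ge S_0\ge0$ gives (i). Now consider a local equilibrium as in the statement.

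\emph{Step 1: $0.4\le v_a\le2.6$ for all $a$.} Otherwise some column low or high has value above $R$. Then only columns low and high of positive value are played. In particular, $\mathrm{low}_a$ and $\mathrm{high}_a$ are never both played, and the $G_{ij}$ contribute nothing to Row's values.

If some $\mathrm{low}_{(j,\theta)}$ is played, type $\theta$ has a row of positive value. It then uses only rows $i$ for which $\mathrm{low}_{(i,\theta)}$ is played. Each of these has mass below $\delta/2$, which contradicts $x^\theta\ge e$. So some $\mathrm{high}_a$ is played. Then $a$ has negative value while row $0$ has value $0$. Hence $v_a=0$, and $\mathrm{high}_a$ has negative value, a contradiction.

\emph{Step 2: the subgames receive admissible inputs.} By Step 1, $u_i\in[2/13,13/2]$ for $i\ge1$. Each type has mass at most $29\delta$ outside row $0$, so the ratio $u'$ in row $0$ satisfies $|u'-u_0|\le240\delta$. Thus both types use all rows, and all ratios lie in $[\delta,8-\delta]$.

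It follows that $P^0(G_{ij})=P^1(G_{ij})=0$ for all $i,j$. This holds by (ii) if the column containing $G_{ij}$ is played, and trivially if it is not. So row $0$ has value $0$ for both types, and hence so has every row. This means
\begin{equation}\label{eq:balance}
y(\mathrm{out})+y(\mathrm{low}_a)=y(\mathrm{ctrl}_a)+y(\mathrm{high}_a)\quad\text{for every pair }a.
\end{equation}
Moreover, (ii) gives $S_0\le2.6\cdot12(\Lambda+\delta)\le W$ if out is played. It gives $S_j\le2.6(1/3+12\delta)<1$ if $\mathrm{ctrl}_{(j,1)}$ is played.

\emph{Step 3: exactly the columns out and ctrl are played.} Every played column has value $Q\ge0$. Suppose that $\mathrm{low}_a$ is played. Then $v_a\le1/2$, so $\mathrm{high}_a$ is not played, and by \eqref{eq:balance} $\mathrm{ctrl}_a$ is. By Step 2 its value is at most $M(v_a-1)<0$, which is impossible.

So no column low is played. As $y>0$, equation \eqref{eq:balance} shows that out is played, and therefore $Q=S_0\le W$. If $\mathrm{high}_a$ were played, then $v_a\ge5/2$. Since $S_j\ge0$ holds unconditionally, $\mathrm{ctrl}_a$ would have value at least $M/2>W$, which is impossible as well. By \eqref{eq:balance}, all columns ctrl are played.

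\emph{Step 4: the estimates.} Each column ctrl has value $Q\in[0,W]$. Hence
\[0\le v_{(j,0)}-1\le\delta,\qquad0\le v_{(j,1)}-2+S_j\le\delta,\]
and $|u_j-v_{(j,1)}|\le3\delta$. Now (ii) applies to every $G_{ij}$. The contribution of row $0$ to $S_j$ differs from $f_{0j}(u_0)$ by at most $\delta+29\delta\Lambda+240\delta\Lambda$. That of row $i\ge1$ differs from $f_{ij}(u_i)$ by at most $3\delta\Lambda$. So $|S_j-\sum_if_{ij}(u_i)|\le303\delta\Lambda$ for all $j$. Both errors in the statement are therefore at most $310\delta\Lambda\le e$.
\end{proof}

\subsection{Formulas}
A \emph{formula} is built from \emph{atoms} $u\mapsto\max(0,\alpha u+\beta)$, with rational $\alpha$ and $\beta$, by addition and composition. Multiplying a formula by a positive constant, or substituting an affine function for its argument, only changes coefficients. If a formula $f$ has length $\sigma$, then $f(0)$ and its Lipschitz constant are at most $2^{O(\sigma)}$. Indeed, $1+f(0)+\mathrm{Lip}(f)$ is submultiplicative under both operations.

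\begin{lemma}\label{lem:formula}
Given a formula $f$ of length $\sigma$ and an accuracy $e$, one can construct a game that $e$-computes $f$ in time polynomial in $\sigma$ and $\log(1/e)$. Its stages have at most $2$ rows and $7$ columns.
\end{lemma}
\begin{proof}
Working from the outside in, rewrite each composition $g\circ h$ as $\tilde g(2-\tilde h(u))$, where
\[\tilde h=h/(3D),\qquad\tilde g(v)=g(3D(2-v)),\]
and $D$ is a positive integer bounding $h$ on $[0,8]$. Then $\tilde h\le1/3$ on $[0,8]$. Every formula met in this process is an original subformula with at most one such substitution in its argument and at most one such factor in front. So each new $D$ can be taken at most $2^{O(\sigma)}$ times the largest earlier one. Consequently one integer $\Lambda=2^{O(\sigma^2)}$ bounds all values and Lipschitz constants on $[0,8]$.

Now proceed recursively. An atom is computed by a Column choice with values $0$ and $\alpha x^1+\beta x^0$, and zero payoffs for Row. A sum is computed by the product of games that $(e/2)$-compute the summands. For $\tilde g(2-\tilde h(u))$ apply Lemma \ref{lem:stage} with $k=1$, accuracy $e/(2\Lambda)$, $f_{01}=\tilde h$, $f_{10}=\tilde g$ and $f_{00}=f_{11}=0$. The resulting error is at most $(1+\Lambda)e/(2\Lambda)\le e$.

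Each subformula is used once. The required accuracy shrinks by a factor $O(\Lambda^2)$ per level, so it has polynomial length throughout. By the size bound of Lemma \ref{lem:stage}, each level adds polynomially many bits to the payoffs.
\end{proof}

Call a function \emph{explicit} if it is non-negative, continuous, piecewise linear, constant to the left and to the right of a bounded interval, and given by its rational breakpoints and values. Explicit functions have formulas of polynomial length. To see this, note that the ramp
\[\rho(z)=\min(1,\max(0,z))=\max(0,1-\max(0,1-z))\]
is a formula, and that $1-\rho(z)=\rho(1-z)$. So an explicit function is, up to an additive constant, a positive combination of ramps with affine arguments. A final atom corrects the constant.

\subsection{The root}
\begin{proof}[Proof of Theorem \ref{thm:bit}]
Let $\chi$ be a colouring. Apply Lemma \ref{lem:circuit} to the three circuits testing $\chi=c$, padded to have the same $L$. For real $s$ let $\bar s$ be the nearest point of $[0,N-1]$. Samples will be those of $(\bar s,\bar t)$.

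The map $s\mapsto\bar s+q/10$ is explicit. There are also explicit functions that agree with $[z\ge2^i]$ and with $z-2^i[z\ge2^i]$ for all $z\in[0,2^{i+1}]$ with $|z-2^i|\ge1/30$. Composing these extracts any given binary digit from a coordinate of a good sample. Summing the digits with the weights $w_g$, we obtain bounded formulas $\varphi_q$ and $\psi_q$ with the following property. If sample $q$ is good, then $\varphi_q(s)+\psi_q(t)$ is the starting number of Lemma \ref{lem:circuit} for its grid point.

On the integers in $[0,3w_g)$, step $g$ of that lemma agrees with an explicit function with at most six breakpoints. Composing the steps and then $\rho$ gives formulas $\Phi_1,\Phi_2,\Phi_3$ with values in $[0,1]$ such that
\[\Phi_c(\varphi_q(s)+\psi_q(t))=[\chi_q=c]\quad\text{whenever sample $q$ is good.}\]
All these formulas have polynomial length. Consider the following system in eleven unknowns:
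\begin{align*}
z_q&=\varphi_q(s)+\psi_q(t)\qquad(q=1,\dots,9),\\
s&=\bar s+\textstyle\sum_q\big(\Phi_1(z_q)-\Phi_3(z_q)\big),\\
t&=\bar t+\textstyle\sum_q\big(\Phi_2(z_q)-\Phi_3(z_q)\big).
\end{align*}
Rename the unknowns $\xi_1,\dots,\xi_{11}$. As $1-\Phi_3$ is a formula, each equation has the form $\xi_j+9=\sum_ig_{ij}(\xi_i)$ with bounded formulas $g_{ij}$. Let the integer $D$ bound all these right-hand sides, and put
\[f_{ij}(u)=\frac{g_{ij}(3D(2-u)-9)}{3D}\quad(1\le i,j\le11),\qquad f_{0j}=f_{i0}=0.\]
Let the integer $\Gamma\ge1$ bound the Lipschitz constants of the $\Phi_c$, and let $e=1/(60D\Gamma)$. By Lemmas \ref{lem:formula} and \ref{lem:stage} we can build, in polynomial time, a $12\times67$ stage for these functions and this accuracy. This stage is our game.

The types are equally likely, so $u_0=1$. Given any Nash equilibrium, put $\xi_j=3D(2-u_j)-9$. By Lemma \ref{lem:stage}, these numbers satisfy each equation of the system up to $3De$. Let $d_{qc}=(\Phi_c-\Phi_3)(\varphi_q(s)+\psi_q(t))$ and $F_c=\sum_qd_{qc}$. Then
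\[|s-\bar s-F_1|,\ |t-\bar t-F_2|\ \le\ 3De(1+18\Gamma)<1.\]
So $F_1\ge1$ implies $s>\bar s$, and hence $\bar s=N-1$. The other three hypotheses of Lemma \ref{lem:sample} follow in the same way. The samples of $(\bar s,\bar t)$ therefore yield a square with all three colours, and Theorem \ref{thm:cd} applies.
\end{proof}

\section{The reduction for sequential games}\label{sec:seq}
If both players have a secret, a subgame has two real inputs. We use them as the registers of a machine. Each move diverts some of one player's mass to a side branch, in an amount that depends on the other player's mass.

Fix $\varepsilon$ and put $\mu=1-\varepsilon$. The symbols $x,y,P,Q$ now refer to the rational types, and local equilibria constrain only these types. The masses $\hat x,\hat y$ of the naive types are positive, and depend only on the position in the tree. A leaf $(a,b)$ has values $P=a(y+\hat y)$ and $Q=b(x+\hat x)$. We fix the shape of the tree first and its payoffs afterwards, so payoffs may depend on $\hat x$ and $\hat y$.

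\subsection{Diverting mass}
\begin{lemma}\label{lem:affine}
For rational affine functions $p,p'$ and any position in the tree, there is a sequential game $\langle p(y),p'(x)\rangle$ with four leaves such that $P=p(y)$ and $Q=p'(x)$ in every local equilibrium.
\end{lemma}
\begin{proof}
Let $p'(x)=\beta x+\gamma$. Consider the Row choice between the leaves $(0,\beta)$ and $(-1,2\gamma/\hat x-\beta)$. As $\hat y>0$, all rational mass goes to the first leaf. So $P=0$ and
\[Q=\beta(x+\hat x/2)+(2\gamma/\hat x-\beta)\hat x/2=p'(x).\]
Take the product with the symmetric game for $p$.
\end{proof}

\begin{lemma}\label{lem:valve}
Given a sequential game $G$, a rational affine function $\ell$ and a rational $\kappa>0$, there is a Row choice $G'$ between $G$ and a sequential side branch of constant size with the following property. In every local equilibrium of $G'$ with $\kappa<x\le\mu$ and $\mu/2\le y\le\mu$, the mass $r$ sent to the side branch lies in $[0,\kappa]$, we have $P(G')=P(G)$ and $Q(G')=Q(G)$, and
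\[\ell(y)<P(G)\Rightarrow r=0,\qquad\ell(y)>P(G)\Rightarrow r=\kappa.\]
\end{lemma}
\begin{proof}
Let $H$ be the least integer with $H\mu/2>\|G\|+\max_{[0,1]}|\ell|$. The side branch is the product of $\langle\ell(y),0\rangle$ with the Column choice between $\langle-Hy,x-\kappa\rangle$ and the zero leaf. The arguments in each bracket are the masses arriving there. If Column puts mass $y'$ on the first option, the side branch has value $\ell(y)-Hy'$ for Row and $\max(r-\kappa,0)$ for Column.

If $r>\kappa$, then $y'=y$. As $|P(G)|\le\|G\|$, the side branch is then strictly worse than $G$, contradicting $r>0$. So $r\le\kappa$, and $Q(G')=Q(G)$. Since $G$ receives mass $x-r>0$, we also have $P(G')=P(G)\ge\ell(y)-Hy'$. If $\ell(y)<P(G)$, the side branch is strictly worse, and $r=0$. If $r<\kappa$, then $y'=0$, and so $\ell(y)\le P(G)$.
\end{proof}

We call this construction a \emph{Row valve} with test $\ell$ and capacity $\kappa$. Column valves are symmetric. Adding a valve multiplies $\|G\|$ by $O(1/\mu)$, apart from an additive term determined by $\ell$, $\kappa$ and the naive masses. So polynomially many nested valves with data of polynomial length have payoffs of polynomial length.

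\subsection{Programs}
A \emph{program} is a list of instructions of the forms
\[\ins{Y\ge T}{a}{X},\qquad\ins{X\ge T}{a}{Y},\]
with integers $T$ and $a$. They are executed once each, in order.

\begin{lemma}\label{lem:program}
Given a circuit $C$ with $2n$ inputs and one output, one can construct in polynomial time a program which, started on integers $X,Y\in[0,N)$, ends with $C(X,Y)$ in its first register.
\end{lemma}
\begin{proof}
Suppose that $0\le X<3w$ and $0\le Y<V$, and put $d=\lfloor X/w\rfloor$. For any integers $a_0,a_1,a_2$, the following block adds $a_d$ to $X$ and $dV$ to $Y$:
\begin{gather*}
\ins{X\ge w}{V}{Y};\qquad\ins{X\ge2w}{V}{Y};\\
\ins{Y\ge0}{a_0}{X};\qquad\ins{Y\ge V}{a_1-a_0}{X};\\
\ins{Y\ge2V}{a_2-a_1}{X}.
\end{gather*}
With $a_d=-dw$, it moves the leading digit of $X$ on top of $Y$, where the digit receives weight $V$.

First move the $n$ binary digits of $X$ to $Y$, with weights $2^n,\dots,2^{2n-1}$. Then exchange the roles of the registers, and move all $2n$ binary digits of $Y$ to $X$. Give them the increasing weights $w_{2n},\dots,w_1$ of Lemma \ref{lem:circuit}, with the inputs of $C$ numbered accordingly. Now $Y=0$, and $X$ is the starting number of that lemma. Finally, perform step $g$ of the lemma by a block with $w=w_g$, $a_d=a_{g,d}$ and $V=3^{g-1}$, for $g=1,\dots,L-1$.
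\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:naive}]
We first describe a \emph{chain} for a circuit $C$. Take the program of Lemma \ref{lem:program}, without the instructions that add $0$. Let $Z=20(N+\sum|a|)$, the sum ranging over its instructions, and append the instruction $\ins{X\ge1}{Z}{Y}$.

We represent the registers by the masses, as $x=x_*+\eta X$ and $y=y_*+\eta Y$. Here $\eta>0$ is small, and the offsets $x_*,y_*$ are constants depending on the position in the chain. The instruction $\ins{Y\ge T}{a}{X}$ becomes a Row valve of capacity $\eta|a|$ in front of the rest of the chain:
\begin{itemize}
\item If $a<0$, its test is $100(Y-T)$, and the offsets stay the same.
\item If $a>0$, its test is $-100(Y-T)$, and $x_*$ is lowered by $\eta a$.
\end{itemize}
Instructions of the other form become Column valves in the same way. The chain ends in $\langle\pm Y/Z,0\rangle$, with a sign of our choice.

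Consider a local equilibrium in which the chain starts with real $X,Y\in[0,N]$, and assume for now that the masses satisfy the hypotheses of Lemma \ref{lem:valve} throughout. Each valve then adds some fraction in $[0,1]$ of its constant to its register. Let $b$ be this fraction for the last instruction. By the choice of $Z$, the final $Y/Z$ is within $1/20$ of $b$. Valves pass on both values unchanged, so along the whole chain $Q=0$, and $P$ is within $1/20$ of $\pm b$. In particular $|P|<2$.

Hence an instruction is executed correctly whenever the tested register is at least $1/30$ away from $T$. Suppose that the initial $X$ and $Y$ both have distance at least $1/30$ from the integers. Correct executions preserve the fractional parts, so by induction every instruction is executed correctly, and $b=C(\lfloor X\rfloor,\lfloor Y\rfloor)$. Exchanging the roles of the players gives chains that report $\pm b$ in $Q$ and have $P=0$.

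Now let $\chi$ be a colouring. Our game starts with a Row valve and a Column valve, both with test $0$ and capacity $\eta(N-1)$. The masses behind them are
\[x=\mu-\eta(N-1)+\eta s,\qquad y=\mu-\eta(N-1)+\eta t\]
for some $s,t\in[0,N-1]$. The two valves are followed by the product of $36$ chains, four for each $q=1,\dots,9$. The initial offsets of these four are chosen so that they start with $X=s+q/10$ and $Y=t+q/10$. Two of them report $[\chi=1]$ and $-[\chi=3]$ in $P$. The other two report $[\chi=2]$ and $-[\chi=3]$ in $Q$.

Choose $\eta$ so that all capacities together amount to less than $\mu/2$. By induction from the root, the hypotheses of Lemma \ref{lem:valve} then hold at every valve. The construction takes polynomial time.

In any Nash equilibrium, the values $P$ and $Q$ of the product are within $18/20$ of numbers $F_1$ and $F_2$ of the form required in Lemma \ref{lem:sample}. If $F_1\ge1$, then $P>0$, so the first valve diverts nothing and $s=N-1$. If $F_1\le-1$, then $P<0$, so it diverts its full capacity and $s=0$. The same holds for $F_2$ and $t$. Thus the samples of $(s,t)$ show all three colours, and Theorem \ref{thm:cd} applies.
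\end{proof}

\subsection{Removing the naive types}
A naive type can be imitated by two ordinary types who are fined unless they produce prescribed beliefs. This uses the fact, familiar from the splitting lemma of Aumann and Maschler \cite{am}, that a prior and two distinct posteriors determine the probabilities of the two moves.

\begin{proof}[Proof of Theorem \ref{thm:three}]
We reduce from Theorem \ref{thm:naive} with $\varepsilon=2/3$. Replace the naive type of each player by two \emph{auxiliary} types $\alpha,\beta$ of prior $1/3$. At the original leaves the auxiliary types receive $0$. The rational types keep their payoffs, whatever the opponent's type.

Assign \emph{target} masses $(z^\alpha,z^\beta)$ to Row's auxiliary types, starting with $(1/3,1/3)$ at the root. At a Row choice, give the two children the targets
\[(z^\alpha/2+\zeta,\ z^\beta/2-\zeta)\quad\text{and}\quad(z^\alpha/2-\zeta,\ z^\beta/2+\zeta),\qquad\text{where }\zeta=\min(z^\alpha,z^\beta)/4.\]
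Elsewhere the targets are inherited. The two vectors are positive and linearly independent, they add up to the parent's target, and each has half its total mass. All targets have polynomial length.

Replace each child of an original Row choice by its product with a \emph{test}. If the child's target is $(z^\alpha,z^\beta)$, the test lets Column choose a sign $\omega\in\{1,-1\}$. Row's type $\alpha$ then loses $\omega z^\beta$, type $\beta$ loses $-\omega z^\alpha$, and the rational type loses nothing. Column, whatever her type, gains half of Row's loss. Define targets and tests at the original Column choices symmetrically.

Consider a Nash equilibrium. At a test of Row, let $\Delta=z^\beta x^\alpha-z^\alpha x^\beta$. If $\Delta\neq0$, all of Column's mass chooses the sign of $\Delta$. So the expected loss $E$ of Row's auxiliary types in the tests of Row is the sum, over these tests, of $|\Delta|$ times Column's total mass there. Let $E'\ge0$ be the corresponding loss of Column's auxiliary types.

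As testers, Row's auxiliary types gain at most $E'/2$. Together they can secure a non-negative expected payoff, by following their targets and choosing the better sign when testing. As each of them plays a best response, $E\le E'/2$. Symmetrically $E'\le E/2$, so $E=E'=0$.

We now show by induction from the root that the auxiliary masses equal their targets throughout the original tree. Suppose this holds at a Row choice. Then Column has positive mass at the tests of both children, so $\Delta=0$ at both. The auxiliary mass vectors of the children are thus multiples of their targets, and they add up to the parent's target. By linear independence they equal their targets. Column choices are symmetric.

So the auxiliary types together have exactly the masses of the naive type, and every test has value $0$ for the rational types. By Lemma \ref{lem:local}, the rational types play a Nash equilibrium of $G_{2/3}$.
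\end{proof}

\section{Scope of the results}
The reductions decode every Nash equilibrium, so the hardness extends to any refinement of that concept. It also does not depend on large payoffs. Write the products as ordinary coin tosses, and map each player's payoffs to dyadic numbers in $[0,1)$ by a positive affine transformation. Then replace each leaf by a sequence of coin tosses that stops at the $i$-th toss with probability $2^{-i}$ and pays the $i$-th binary digits, paying $0$ after the last digit. This gives equivalent games of polynomial size with payoffs in $\{0,1\}$.

Our theorems concern exact equilibria of games given as trees, whose normal forms may be exponentially larger. Theorem \ref{thm:bit} uses stages other than the sums of \cite{jp}, and we have not tried to minimize their size. We do not know whether a single private bit still gives $\ppad$-completeness when all stages are $2\times2$, or when the game is sequential.

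\end{document}
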